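# Unsupervised Speech Recognition with Contextual Encoders: A Sharp Look-Ahead Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) learns a recognizer from speech and text that are never paired. The guarantee for SylCipher (Wang et al., 2025) states that next-token prediction under an entropy budget recovers the true recognizer. It assumes one-hot speech, token-by-token encoders and a full-rank positional unigram matrix. We analyze this objective for continuous, context-dependent speech and encoders with unlimited left context, with no rank condition. When different syllables lead to different predictions, the deciding quantity is the total look-ahead of the system. For almost every Markov language of order $k$, all minimizers have zero error if the look-ahead is at most $k$. For full-support languages this fails at $k+1$, where the sentence error can tend to one with the length. We determine the corresponding threshold for every finite-state grammar that can stop in any state. We also bound the error of approximate minimizers, almost linearly in the loss, the excess entropy, the acoustic misspecification and the domain mismatch.

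## 1 Introduction

A recognizer trained on unpaired data sees the distribution of speech and the distribution of text, but nothing about their coupling. Any guarantee must therefore restrict the recognizer, and one would like the restriction to be as weak as possible.

Wang et al. (2025) train a speech encoder and a text encoder to predict the next token, while bounding the entropy of the pooled codes by the entropy of the text. Their Theorem 1 states that every minimizer transcribes without error under six assumptions: one-hot speech features, true syllable boundaries, an optimal quantizer, a token-wise true recognizer, token-wise encoders, and conditions that give the positional unigram matrix full column rank.

Under these assumptions speech is a relabeling of text, and only a permutation remains to be learned. The rank condition also requires at least as many sentence positions as syllable types, of which their English system has 2048. Their encoder, moreover, is a transformer. It uses context, so it can rearrange a sentence without changing the distribution of sentences.

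We keep the syllable segmentation and replace the other five assumptions by conditions on predictions and look-ahead. Our contributions are as follows.

1. **Minimizers for arbitrary languages.** The objective discards all acoustic variation. What remains is a probability-preserving permutation of sentences with bounded look-ahead (Theorem 1).
2. **An error bound.** Inexact training, imperfect acoustics and mismatched corpora are covered by one inequality (Theorem 2).
3. **A sharp threshold.** For generic full-support languages of order $k$, look-ahead $k$ is safe and $k+1$ is not (Theorem 3). For general grammars with stopping, we find the threshold and bound the worst error from both sides at every look-ahead (Theorem 4).
4. **Constants and the token-wise case.** For randomly perturbed languages our constant is polynomial at fixed look-ahead, and exponential growth in the look-ahead is unavoidable (Proposition 5). In the original token-wise setting we give a necessary and sufficient condition (Proposition 6).

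**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats training and inference, Section 5 finite-state languages, and Section 6 limitations. Proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023) derive identifiability from full column rank of the positional unigram matrix $P$. The SylCipher guarantee builds on this, and its later version (Wang et al., 2026) invokes the same conditions. We take the objective from Wang et al. (2025), along with the idea of using the entropy of a mixture to force two code distributions together.

The closest error bound is that of Yang et al. (2026). For a memoryless channel, full-rank $P$ and length $L$, they bound the excess token error by $L^2\|P^+\|_1$ times the $\ell_1$ error of the speech model. Their examples for the necessity of both conditions use languages with independent tokens. We show that neither condition is needed when syllables influence what follows them. Their bound does cover excess risk under heavily overlapping emissions, which ours does not. Mariooryad et al. (2022) suggest that time locality can give identifiability, and prove it for some memoryless decoders. For the objective studied here, Theorem 3 determines exactly how much locality is needed.

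**Predictive codes and symmetries.** Minimal-entropy sufficient statistics for prediction are central to computational mechanics (Shalizi & Crutchfield, 2001). Measure-preserving maps are a known obstruction to unpaired translation (Moriakov et al., 2020). Our counterexamples exchange words with equal transition counts, in the manner of marker automorphisms (Boyle et al., 1988; see Krieger et al., 1992, for Markov chains). The shortest such words for $N$-gram counts are known from the theory of $k$-Abelian equivalence (Karhumäki et al., 2013, Lemma 2.4 and the example after it). Proposition 5(a) is a smoothed analysis in the sense of Spielman & Teng (2004).

## 3 Syllable-level UASR with context

Logarithms are natural. We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so $h$ is a metric on finite measures. For probability measures it satisfies data processing, $h^2\le D_{\rm KL}$, and $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$. All maps are measurable, and index ranges are truncated to the length of the sequence.

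**Data.** Let $\mathcal Y$ be a finite set of syllables, $\diamond$ a padding symbol, and $L\in\mathbb N\cup\{\infty\}$. A *sentence* $y\in(\mathcal Y\cup\{\diamond\})^L$ consists of $|y|<\infty$ syllables followed by padding.

An utterance $X$ is a length-$L$ sequence of segment features in any standard Borel space, such as $\mathbb R^d$. Its unobserved transcript is $Y\sim p$. The text corpus provides $Y'\sim p'$.

When $L$ is finite, each corpus supplies one further token, $X_{L+1}$ or $Y'_{L+1}$, which is predicted but not encoded. Section 5.4 explains why. For $Z\in\{X,Y'\}$, write $\pi_i^Z=\mathrm{Law}(Z_{i+1}\mid Z_{\le i})$.

**Look-ahead.** A map $F$ between sequences has *look-ahead $r$* if $F(z)_{\le i}$ is a function of $z_{\le i+r}$ for all $i$. A random sequence $V$ has look-ahead $r$ *relative to $Y$* if $\mathrm{Law}(V_{\le i}\mid Y=y)$ depends only on $y_{\le i+r}$. Neither notion restricts dependence on the past.

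**Assumption 1 (bounded anticipation).** $X$ has look-ahead $s$ relative to $Y$.

Consider a family $\nu$ of distributions indexed by the positive-probability prefixes of a random sentence. Call it *$\eta$-separated* if $h^2(\nu(ua),\nu(ub))\ge\eta$ for all such prefixes $ua,ub$ with last symbols $a\ne b$.

**Assumption 2 (separation).** For some $\eta>0$:

- The text predictions $\pi_i^{Y'}$, indexed by $Y'_{\le i}$ for $1\le i\le L$, are $\eta$-separated.
- We fix a *pronunciation* $S=\sigma(Y)$, where $\sigma$ is an injective map into sentences over a finite alphabet. We also fix an $\eta$-separated family $\nu$ of feature distributions indexed by the prefixes of $S$.
- $N=1+\max(\mathbb E|S|,\mathbb E|Y'|)$ is finite.

The learner knows neither $\sigma$ nor $\nu$. Their fit to the actual speech is measured by the *acoustic defect*
$$\varepsilon_0=\sum_{i=1}^L\mathbb E\,h^2\big(\pi_i^X,\nu(S_{\le i})\big).$$
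Let $n$ be the larger of the two alphabet sizes, excluding $\diamond$. Since $N<\infty$, both $H(p)$ and $H(p')$ are finite.

**Example (contextual emissions).** Given $Y$, draw the $X_i$ independently from laws $\mathcal E(Y_{\le i})$. Suppose that for each prefix $u$, the laws $\mathcal E(ua)$ for different $a$ are mutually singular. They may be continuous, and one sound may stand for different syllables in different contexts. Here $s=0$, the prefix $Y_{\le i}$ is a function of $X_{\le i}$, and $\pi_i^X$ is a function of $Y_{\le i}$. So $\varepsilon_0=0$ with $S=Y$ whenever these predictions are separated.

## 4 Information-constrained learning with contextual encoders

### 4.1 Training

Encoders $f_X,f_Y$ map possibly masked inputs to sequences of vectors. Any quantizer is part of $f_X$. The full codes are $C=f_X(X)$ and $C'=f_Y(Y')$. Let $D_i^Z$ be the code of $Z$ with the positions after $i$ masked. A post-net $g_{Z,i}$ is an arbitrary probability kernel that predicts $Z_{i+1}$ from $D_i^Z$.

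Expanded by the chain rule, the objective of Wang et al. (2025) is
$$\min\ \mathcal L=\sum_{Z\in\{X,Y'\}}\sum_{i=0}^{L}\mathbb E\,D_{\rm KL}\big(\pi_i^Z\,\|\,g_{Z,i}(\cdot\mid D_i^Z)\big)\quad\text{s.t.}\quad H\big(\tfrac12P_C+\tfrac12P_{C'}\big)\le H(p').\tag{1}$$

**Admissible encoders.** We minimize over the pairs that are *$(r,\lambda)$-admissible*, meaning that:

- $f_X$ has look-ahead $r$;
- each $D_i^X$ is almost surely a function of $C$;
- each $D_i^{Y'}$ is almost surely a function of $C'_{\le i+\lambda}$.

The last two conditions say that the entropy budget pays for everything the post-nets read, with a lag of at most $\lambda$ on the text side. Token-wise encoders are $(0,0)$-admissible. So are causal networks of any depth whose outputs at masked positions are discarded. The *total look-ahead* is
$$\rho=s+r+\lambda.$$

**Theoretical guarantee.** The problem is *realizable* if $p'=p$, $\varepsilon_0=0$, and $Y=y^*(X)$ almost surely for some $y^*$ with look-ahead $r+\lambda$. A *symmetry* of $p$ is a bijection $\varphi$ of $\operatorname{supp}p$ with $p\circ\varphi=p$.

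**Theorem 1.** *Suppose Assumptions 1–2 hold and the problem is realizable. Then the minimum in (1) is zero, and:*

*(a) For every minimizer, $f_Y$ is injective on $\operatorname{supp}p$, and $f_Y^{-1}(f_X(X))=\varphi(Y)$ almost surely for a symmetry $\varphi$ with look-ahead $\rho$.*

*(b) Conversely, let $\varphi$ be a symmetry with $\varphi(Y)=F(X)$ almost surely, where $F$ has look-ahead $r+\lambda$. Then $\varphi$ arises in this way from a minimizer.*

Say that *$s$ is attained* if $X_{\le i}$ determines $Y_{\le i+s}$ for all $i\ge1$. In that case (b) applies to every symmetry with look-ahead $\rho$. Hence all minimizers have zero error if and only if the identity is the only such symmetry.

The example of Section 3 attains $s=0$. Any $s$ is attained by $X_i=Y_{\le i+s}$. Taking $S_i=(Y_i,\dots,Y_{i+s})$ for $i\le|Y|$ then gives $\varepsilon_0=0$, because the speech predictions are mutually singular.

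### 4.2 Inference

Away from the optimum, $f_Y$ need not be invertible. We allow any *decoder* $d$ from codes to $(\mathcal Y\cup\{\diamond\})^L$ with look-ahead $\lambda$, and output $\hat Y=d(C)$. Its reconstruction error $\varepsilon_d=\Pr[d(C')\ne Y']$ involves text alone.

One choice is the *predictive decoder*. At step $i$ it recovers $D_i^{Y'}$ from the first $i+\lambda$ code vectors. It then appends the symbol, among those possible under $p'$, whose true text prediction is nearest in $h$ to $g_{Y',i}(\cdot\mid D_i^{Y'})$.

Three numbers describe the language $p$. Throughout, $u$ ranges over positive-probability prefixes shorter than $L$, and $|u|$ counts all symbols of $u$.

- The *stopping probability* $\tau$ is the infimum over $u$ of the probability that $\diamond$ follows $u$.
- The *likelihood gap* $\gamma_\rho$ is the infimum of $|\log(p(y')/p(y))|$, capped at 1. It ranges over distinct $y,y'\in\operatorname{supp}p$ whose first disagreement is at a position $i$ with $|y|\le i+\rho$.
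- The *window gap* $\Gamma_\rho$ is the infimum of $h^2(\mathrm{Law}\,\chi(W),\mathrm{Law}\,W_1)$. Here $W$ consists of the next $\rho+1$ symbols of $Y$, conditioned on a prefix $u$. The map $\chi:\operatorname{supp}W\to\mathcal Y\cup\{\diamond,\bot\}$ is any map other than $w\mapsto w_1$, and $\bot$ is a new symbol.

Put $\Psi(t)=t\big(1+\log(1+nN/t)\big)$ with $\Psi(0)=0$. This function is increasing.

**Theorem 2.** *Suppose Assumptions 1–2 hold. Take admissible encoders and post-nets with $\mathcal L\le\varepsilon$ and $H(\frac12P_C+\frac12P_{C'})\le H(p')+\delta$, where $\delta\ge0$. Set $\kappa=8(\varepsilon+\varepsilon_0)/\eta$ and*
$$\Delta=\delta+\Psi(\kappa)+\varepsilon_d+h^2(p,p')+\big(H(p')-H(p)\big)_+ .$$
*If $K_\rho=\min\{306/(\tau\gamma_\rho^2),\ 40/\Gamma_\rho\}$ is finite, then*
$$\Pr[\hat Y\ne Y]\le K_\rho\,\Delta .$$
*The predictive decoder has $\varepsilon_d\le\kappa$.*

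This bounds the probability of any error in the whole sentence. It needs neither realizability nor a Markov property, and it applies to every architecture within the admissible class.

## 5 Finite-state languages

### 5.1 Languages

A *grammar* has a finite state set $Q$, all reachable from a start state. Each state $q$ allows a set $A_q\subseteq\mathcal Y\cup\{\diamond\}$ of at least two symbols. Distinct syllables in $A_q$ lead to distinct next states. An *edge* is a pair $(q,a)$ with $a\in A_q$.

A language is given by positive probability vectors $\theta_q$ on the sets $A_q$. We write $p_q(w)$ for the probability of emitting the word $w$ from $q$. “Almost every $\theta$” refers to Lebesgue measure on the product of simplices. There are two regimes:

- **Fixed length:** $L<\infty$ and no $A_q$ contains $\diamond$.
- **Variable length:** $L=\infty$ and every $A_q$ contains $\diamond$, as in a smoothed $N$-gram model.

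The grammar has *order* $k\ge1$ if its state is the last $k$ symbols, left-padded with a start symbol. It is *complete* if $|\mathcal Y|\ge2$ and every $A_q$ contains $\mathcal Y$.

Separation holds for almost every $\theta$, with $\eta$ independent of $L$. For text, it is enough that the finitely many laws $\theta_q$ and $\delta_\diamond$ be distinct.

For speech, fix any *edge emissions*. These are emissions $\mathcal E_{q,a}$ as in the example of Section 3 that depend only on the edge, with padding emitted as $\diamond$. The prediction $\sum_a\theta_q(a)\mathcal E_{q,a}$ is an injective affine function of $\theta_q$. These predictions and $\delta_\diamond$ are therefore also distinct for almost every $\theta$.

### 5.2 Results: the look-ahead threshold

**Theorem 3.** *Fix a grammar of order $k$, in either regime.*

*(a) For almost every $\theta$, the constants $K_\rho$ with $\rho\le k$ have a finite bound independent of $L$. In particular, under the hypotheses of Theorem 1, every minimizer has zero error when $\rho\le k$.*

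*(b) Suppose the grammar is complete and $L\ge2k+4$. For every $\theta$ there is a symmetry $\varphi\ne\mathrm{id}$ with look-ahead $k+1$. In the fixed-length regime, with $\mu=\min_{q,a}\theta_q(a)$,*
$$\Pr[\varphi(Y)\ne Y]\ge1-(1-\mu^{2k+2})^{\lfloor L/(2k+4)\rfloor}.$$
*Under the hypotheses of Theorem 1, if $s$ is attained and $\rho\ge k+1$, some minimizer outputs $\varphi(Y)$.*

For instance, take a complete grammar of order $k$, any edge emissions, matched corpora and $L\ge2k+4$. For almost every $\theta$,
$$\text{every minimizer of (1) has zero error}\iff r+\lambda\le k .$$
Part (a) includes $L<|\mathcal Y|$, where full column rank is impossible. Part (b) holds whatever the rank, so no rank condition can move the threshold.

### 5.3 Results: general grammars and constants

Two syllable words readable from $q$ are *equivalent* if they use each edge equally often. A word is *ambiguous* at $q$ if it is equivalent to a different word. Define:

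- $\ell\in\mathbb N\cup\{\infty\}$, the least length of an ambiguous word;
- $\alpha(m)$, the probability that $Y$ contains a factor of length at most $m$ that is ambiguous at the state where it starts;
- $\mathrm{Err}(\rho)$, the supremum of $\Pr[\varphi(Y)\ne Y]$ over symmetries with look-ahead $\rho$.

In the setting of Theorem 1 with $s$ attained, $\mathrm{Err}(\rho)$ is exactly the worst error of a minimizer.

**Theorem 4.** *Fix any grammar in the variable-length regime. Suppose the numbers $\log\theta_q(a)$ are linearly independent over $\mathbb Q$, which holds for almost every $\theta$.*

*(a) If $\rho\le\ell-2$, then $\tau\gamma_\rho^2>0$.*

*(b) For every $\rho\ge0$,*
$$\max_{1\le m\le\rho+1}\frac{\rho+2-m}{\rho+1}\,\alpha(m)\ \le\ \mathrm{Err}(\rho)\ \le\ \alpha(\rho+1).$$
*In particular, $\mathrm{Err}(\rho)=0$ if and only if $\rho\le\ell-2$.*

**Proposition 5.** *Consider the variable-length regime.*

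*(a) Let $\rho\le\ell-2$, and let $\theta^0$ have all entries at least $\mu$. Put $\theta_q(a)\propto\theta^0_q(a)e^{\xi_{q,a}}$, with the $\xi_{q,a}$ independent and uniform on $[0,\beta]$, where $0<\beta\le\mu/2$. Then $\tau\ge\mu/2$, and for $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\gamma_\rho\ge\left(\frac{\zeta\beta\mu^{5\rho+11}}{96|Q|}\right)^2 .$$

*(b) Let the grammar be complete, let $\theta$ have entries at least $\mu$ and separated text predictions, and let $\rho\ge1$. Any constant that can replace $K_\rho$ in Theorem 2 is at least*
$$4\left(\frac{|\mathcal Y|^\rho-1}{(\rho+1)\log(1/\mu)}\right)^2 .$$

### 5.4 Ablations of the hypotheses

**Prediction does more than distribution matching.** Let $X_i=(Y_i,U_i)$ with independent uniform noise $U_i$. A causal recognizer can use the $U_i$ to sample a fresh sentence from $p$. It matches the text distribution perfectly while being independent of the transcript. Theorem 1 excludes such solutions of (1).

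**The budget must cover the masked codes.** Otherwise an encoder could copy masked inputs and be constant on complete ones. For $L=\infty$, this gives zero loss and zero entropy.

**The last encoded token must predict something.** For finite $L$ without the extra target, a contextual encoder can erase position $L$ at no cost. Our convention is the original objective at length $L+1$, with the last token left out of the budget. For $L=\infty$ no convention is needed.

**The token-wise case.** Consider the setting of Wang et al. (2025). Here $L$ is finite, there is no extra target, $p'=p$, and $X$ is a relabeling of $Y$. Each encoder applies one map at every position. Assume every token occurs with positive probability. Call two tokens *interchangeable* if every next-token distribution is still a function of the prefix after the two are identified.

**Proposition 6.** *In this setting, all minimizers have invertible encoders and zero error if and only if (i) no two tokens are interchangeable and (ii) no nontrivial permutation of the tokens preserves $p$.*

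Condition (ii) already follows if the columns of the positional unigram matrix are distinct. Full column rank does not imply (i), as independent tokens with linearly independent marginals show.

Lemma 1 of Wang et al. (2025) derives invertibility from full column rank. Its calculation exchanges two tokens with equal codes also in the factor that predicts them, and equality of codes does not justify this step. A hypothesis on predictions, such as Assumption 2, is needed in its place.

## 6 Conclusion

The entropy-constrained objective identifies the recognizer for continuous, context-dependent speech, with unlimited left context and no rank condition. For generic complete languages of order $k$, it tolerates exactly $k$ syllables of total look-ahead. Within that range the error is almost linear in the training loss and the model defects.

**Limitations.** The results concern population objectives on segmented speech. They do not address boundary discovery, sample complexity or optimization. Existence of zero-loss solutions uses unrestricted post-nets. The defect and mismatch terms are measured per sentence, so the bound is informative only when they are small. In the fixed-length regime we show that the constant is independent of $L$, but we do not bound it polynomially in the vocabulary size.

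## A Proofs of Theorems 1 and 2

We use three lemmas, proved in Appendix B. The mixture of the codes has finite entropy, so both codes are discrete. Let
$$J=H(\tfrac12P_C+\tfrac12P_{C'})-\tfrac12H(C)-\tfrac12H(C')$$
be their Jensen–Shannon divergence. It is the average of the KL divergences of $P_C$ and $P_{C'}$ from the mixture. So $D_{\rm KL}\ge h^2$ and the triangle inequality give
$$h^2(P_C,P_{C'})\le4J.\tag{2}$$

**Lemma 1.** *Under the hypotheses of Theorem 2, whether or not $K_\rho$ is finite, the predictive decoder has $\varepsilon_d\le\kappa$. For every decoder,*
$$H(Y\mid C)\le\Delta,\qquad H(C\mid Y)+2J+2\varepsilon_d+2h^2(p,p')\le2\Delta.\tag{3}$$

**Lemma 2.** *If $\hat Y$ has look-ahead $\rho$ relative to $Y$, then, with $\log0=-\infty$,*
$$\tau\Pr[\hat Y\ne Y]\le\Pr\big[\,|\log(p(\hat Y)/p(Y))|\ge\gamma_\rho\,\big].$$

**Lemma 3.** *If $\psi:\operatorname{supp}p\to(\mathcal Y\cup\{\diamond,\bot\})^L$ has look-ahead $\rho$, then*
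$$\Gamma_\rho\Pr[\psi(Y)\ne Y]\le h^2(p,\mathrm{Law}\,\psi(Y)).$$

The prefix $\hat Y_{\le i}$ is a function of $C_{\le i+\lambda}$, hence of $X_{\le i+\lambda+r}$. By Assumption 1,
$$\hat Y\text{ has look-ahead }\rho\text{ relative to }Y.\tag{4}$$

### Proof of Theorem 1

*Part (b).* Let $f_Y(y)$ be $y$ preceded by $\lambda$ blanks, and let $f_X(x)$ be $F(x)$ preceded by $\lambda$ blanks. Then $f_X$ has look-ahead $r$. The two codes have the same law, of entropy $H(p)$, so the constraint holds.

On masked text, let $f_Y$ return the visible prefix. Since $\varepsilon_0=0$ and $\nu$ is separated, $S_1,\dots,S_i$ can be read successively from $\pi_1^X,\dots,\pi_i^X$. Thus $S_{\le i}$ is almost surely a function of $X_{\le i}$. Let $f_X$ return it on speech masked after position $i$.

The code $C$ determines $\varphi(Y)$, hence $Y$ and $S$, so the pair is admissible. Each $D_i^Z$ determines $\pi_i^Z$, including the unmasked code at $i=L<\infty$. Suitable post-nets therefore give $\mathcal L=0$. Taking $\varphi=\mathrm{id}$ and $F=y^*$ shows that the minimum is zero.

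*Part (a).* At a minimizer, the predictive decoder gives $\Delta=0$. By Lemma 1,
$$\varepsilon_d=J=H(C\mid Y)=H(Y\mid C)=0.$$
So $d$ inverts $f_Y$ on $\operatorname{supp}p$, the two codes have the same law, and $C$ is an injective function of $Y$. Hence $\hat Y=\varphi(Y)$ for an injective $\varphi$, and $\hat Y\sim p$. Such a map is a symmetry. It has look-ahead $\rho$ by (4). ∎

### Proof of Theorem 2

*The bound through $\gamma=\gamma_\rho$.* Assume $\tau\gamma>0$. We show that $\hat Y$ usually has nearly the same probability as $Y$.

Let $G=\{c:d(c)\in\operatorname{supp}p',\ f_Y(d(c))=c\}$. The decoder maps $G$ bijectively onto the correctly reconstructed text sentences. Define measures on codes by
$$R'(c)=p'(d(c))\mathbf 1_G(c),\qquad R(c)=p(d(c))\mathbf 1_G(c).$$
We have $R'\le P_{C'}$, and $R'$ has mass $1-\varepsilon_d$. So $h^2(P_{C'},R')\le\varepsilon_d$. Injectivity of $d$ on $G$ gives $h^2(R',R)\le h^2(p,p')$. By (2) and (3),
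$$h^2(P_C,R)\le3\big(4J+\varepsilon_d+h^2(p,p')\big)\le12\Delta .$$

If $|\log(R(c)/P_C(c))|\ge\gamma/2$, then $c$ contributes at least $P_C(c)(1-e^{-\gamma/4})^2\ge P_C(c)\gamma^2/25$ to the left side. Therefore
$$\Pr\big[\,|\log(R(C)/P_C(C))|\ge\gamma/2\,\big]\le300\Delta/\gamma^2.\tag{5}$$

Bayes' rule gives $P_C(c)/p(y)=\Pr(c\mid y)/\Pr(y\mid c)$. Hence
$$\mathbb E\,|\log(P_C(C)/p(Y))|\le H(C\mid Y)+H(Y\mid C)\le3\Delta,$$
and by Markov's inequality
$$\Pr\big[\,|\log(P_C(C)/p(Y))|\ge\gamma/2\,\big]\le6\Delta/\gamma.\tag{6}$$

Outside the events in (5) and (6) we have $R(C)>0$. Then $R(C)=p(\hat Y)$ and $|\log(p(\hat Y)/p(Y))|<\gamma$. Since $\gamma\le1$, Lemma 2 and (4) give $\Pr[\hat Y\ne Y]\le306\Delta/(\tau\gamma^2)$.

*The bound through $\Gamma_\rho$.* We round $\hat Y$ to a function of $Y$. If some word $z$ of length $i$ has $\Pr[\hat Y_{\le i}=z\mid Y=y]>1/2$, set $\psi(y)_i=z_i$. Otherwise set $\psi(y)_i=\bot$. By (4), $\psi$ has look-ahead $\rho$.

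Let $m(y)$ be the mass of the largest atom of $\hat Y$ given $Y=y$. Then
$$m(y)\ge e^{-H(C\mid Y=y)}\ge1-H(C\mid Y=y).$$
If $m(y)>1/2$, then $\psi(y)$ is that atom. In either case $\Pr[\hat Y\ne\psi(y)\mid Y=y]\le2(1-m(y))$. Averaging,
$$\Pr[\hat Y\ne\psi(Y)]\le2H(C\mid Y)\le4\Delta.$$

Apply the triangle inequality along $p$, $p'$, $\mathrm{Law}\,d(C')$, $\mathrm{Law}\,d(C)$, $\mathrm{Law}\,\psi(Y)$. With (2), (3) and $h^2\le2\,\mathrm{TV}$, this gives
$$h^2(p,\mathrm{Law}\,\psi(Y))\le4\big(h^2(p,p')+2\varepsilon_d+4J+4H(C\mid Y)\big)\le32\Delta.$$
Lemma 3 and $\Gamma_\rho\le2$ now give $\Pr[\hat Y\ne Y]\le4\Delta+32\Delta/\Gamma_\rho\le40\Delta/\Gamma_\rho$. ∎

## B Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $g_i=g_{X,i}(\cdot\mid D_i^X)$, which is a function of $C$. Estimate $S_i$ by the possible next symbol $a$ that minimizes $h(g_i,\nu(S_{<i}a))$. Let $\kappa_i$ be the probability that this estimate is wrong.

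By separation, an error forces $h^2(g_i,\nu(S_{\le i}))\ge\eta/4$. Markov's inequality and the triangle inequality give
$$\kappa_i\le\frac8\eta\Big(\mathbb E\,D_{\rm KL}(\pi_i^X\|g_i)+\mathbb E\,h^2\big(\pi_i^X,\nu(S_{\le i})\big)\Big),$$
so $\bar\kappa:=\sum_i\kappa_i\le\kappa$.

Let $w_i=\Pr[|S|\ge i-1]$, so that $\sum_iw_i\le N$. The event $\{|S|\ge i-1\}$ is determined by $S_{<i}$. Outside it, $S_i=\diamond$ and the estimate is correct. Apply Fano's inequality on this event, bounding the binary entropy of $t$ by $t\log(e/t)$:
$$H(S_i\mid S_{<i},C)\le\kappa_i\log(e\,n\,w_i/\kappa_i).$$
The chain rule and the log-sum inequality yield
$$H(Y\mid C)=H(S\mid C)\le\bar\kappa\log(e\,nN/\bar\kappa)\le\Psi(\kappa).$$

The same argument applies to text, with the true predictions in place of $\nu$. It gives $H(Y'\mid C')\le\Psi(\kappa)$. Up to and including its first error, the predictive decoder coincides with these text estimates. So $\varepsilon_d\le\kappa$.

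Finally,
$$H(C)=H(p)+H(C\mid Y)-H(Y\mid C),\qquad H(C')=H(p')-H(Y'\mid C').$$
Substituting into the entropy bound gives
$$H(C\mid Y)+2J\le2\delta+H(p')-H(p)+2\Psi(\kappa),$$
and (3) follows. ∎

**Proof of Lemma 2.** Let $T$ be the first position where $\hat Y$ and $Y$ differ, with $T=\infty$ if there is none. The probability $\Pr[T=i\mid Y=y]$ depends only on $y_{\le i+\rho}$. Given $Y_{\le i+\rho}$, the event $|Y|\le i+\rho$ has probability at least $\tau$. Hence
$$\Pr[T=i,\ |Y|\le i+\rho]\ge\tau\Pr[T=i].$$
On the event on the left, either $p(\hat Y)=0$ or $(Y,\hat Y)$ is one of the pairs defining $\gamma_\rho$. These events are disjoint for different $i$, so summing proves the lemma. ∎

**Proof of Lemma 3.** Call a prefix $u$ *faulty* if some $y\in\operatorname{supp}p$ extending $u$ has $\psi(y)_{|u|+1}\ne y_{|u|+1}$. Let $U$ be the set of faulty prefixes with no faulty proper prefix. No sequence extends two members of $U$, and every $y$ with $\psi(y)\ne y$ extends one.

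Fix $u\in U$ and $y\in\operatorname{supp}p$, and let $v$ be their longest common prefix. No proper prefix of $u$ is faulty, so $\psi(y)$ agrees with $y$ in the first $\min(|v|+1,|u|)$ positions. Thus $\psi(y)$ extends $u$ if and only if $y$ does.

The two laws therefore give $u$ the same mass. Given $u$, the next symbol of $\psi(Y)$ is $\chi(W)$ for a map $\chi$ other than $w\mapsto w_1$. Apply data processing to the partition into the cylinders $ua$, $u\in U$, and the remainder:
$$h^2(p,\mathrm{Law}\,\psi(Y))\ge\Gamma_\rho\sum_{u\in U}\Pr[Y\text{ extends }u]\ge\Gamma_\rho\Pr[\psi(Y)\ne Y].\qquad∎$$

## C Proofs of Theorems 3 and 4

**Block symmetries.** Equivalent words have the same length and probability. They also end in the same state, because the start state and the edge counts determine the end state by flow balance. For each $q$, fix a cyclic ordering of each equivalence class.

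Cut the positions into consecutive blocks of length at most $\rho+1$. In each block, replace the word formed by its syllables by the next word in its class. This preserves the sentence length, the states at block boundaries and the probability, and it can be undone block by block. So it is a symmetry with look-ahead $\rho$. It changes every sentence that has an ambiguous factor inside one block, since the word in that block is then ambiguous.

### Proof of Theorem 4

A rational relation among the logarithms is an equation $\prod\theta_q(a)^{c_{q,a}}=1$ with a nonzero integer vector $c$. It cannot hold identically: let a coordinate with $c_{q,a}\ne0$ tend to zero while all others tend to positive limits. Each such equation therefore defines a null set, and there are countably many.

Consider a pair in the definition of $\gamma_\rho$. Omitting padding, write it as $y=uw$ and $y'=uw'$. Here $u$ is the longest common prefix, it ends in a state $q$, and $|w|\le\rho+1$. Then
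$$p(y')/p(y)=p_q(w'\diamond)/p_q(w\diamond).\tag{7}$$
By linear independence, this ratio equals 1 only if $w$ and $w'$ are equivalent.

*(a)* If $\rho+1<\ell$, the ratio is never 1. There are finitely many pairs $(q,w)$. For each, only finitely many $w'$ make the ratio at least $1/e$, since the numbers $p_q(w'\diamond)$ sum to 1. So $\gamma_\rho>0$. Also $\tau=\min_q\theta_q(\diamond)>0$.

*(b)* For the upper bound, let a symmetry $\varphi$ with look-ahead $\rho$ first change $y$ at position $i$. Let $y^\circ$ be $y_{\le i+\rho}$ followed by padding. It lies in the support, and $\varphi$ also first changes it at position $i$. Since $p(\varphi(y^\circ))=p(y^\circ)$, equation (7) shows that the part of $y^\circ$ from position $i$ on is ambiguous. This is a factor of $y$ of length at most $\rho+1$.

For the lower bound, cut after the positions in a uniformly random residue class modulo $\rho+1$. A given factor of length at most $m$ is uncut with probability at least $(\rho+2-m)/(\rho+1)$. For some residue class, the block symmetry therefore changes $Y$ with probability at least this fraction of $\alpha(m)$.

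Every state is reachable, so $\alpha(m)>0$ exactly when $m\ge\ell$. This gives the last claim. ∎

### Proof of Theorem 3

We need two facts about grammars of order $k$, proved at the end of this appendix. The first is a form of Lemma 2.4 of Karhumäki et al. (2013).

**Lemma 4.** *Let $w\ne w'$ be syllable words of length $m$ readable from $q$. If $m\le k$, they visit different multisets of states. If $m\le k+1$, they use different multisets of edges.*

**Lemma 5.** *In the fixed-length regime, fix $q$ and $m\le k+1$. The functions $\theta\mapsto p_q(w)$, over words $w$ of length $m$ readable from $q$, are linearly independent.*

*(a)* In the variable-length regime, Lemma 4 gives $\ell\ge k+2$, so Theorem 4(a) applies.

In the fixed-length regime, the window $W$ has law $p_q$ on words of some length $m\le k+1$. Suppose $\chi(w^0)\ne w^0_1=:a$ for some word $w^0$. Then
$$\Pr[\chi(W)=a]-\Pr[W_1=a]=\sum_w\big(\mathbf 1[\chi(w)=a]-\mathbf 1[w_1=a]\big)\,p_q(w)$$
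is a nonzero polynomial on the product of simplices, by Lemma 5. The triples $(q,m,\chi)$ range over a finite set that does not depend on $L$. Outside the zero sets of these polynomials, $\Gamma_\rho$ thus has a positive lower bound for all $L$ and all $\rho\le k$.

Zero error follows from Theorem 2, because $\Delta=0$ at a minimizer.

*(b)* Take distinct syllables $a,b$. From the state $a^k$, the words $aba^k$ and $ba^{k+1}$ are equivalent. Each uses the $(k+1)$-grams $a^{k+1}$ and $a^jba^{k-j}$, $0\le j\le k$, exactly once.

Let $\varphi$ be the block symmetry with blocks of length $k+2$. It has look-ahead $k+1$. It changes any sentence in which one block ends in $a^k$ and the next equals $aba^k$.

At fixed length there are $\lfloor L/(2k+4)\rfloor$ disjoint pairs of consecutive blocks. Given everything before it, each pair shows this pattern with probability at least $\mu^{2k+2}$. This proves the displayed bound. The last claim is Theorem 1(b). ∎

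**Proof of Lemma 4.** After removing a common prefix, we may assume $w_1\ne w'_1$. View $q$ as a word of length $k$, and put $z=qw$ and $z'=qw'$. The states visited after $q$ are the length-$k$ factors ending at positions $k+1,\dots,k+m$. The edges are the length-$(k+1)$ factors ending at the same positions.

From each factor, read the symbol $m-1$ places before its end. The bound on $m$ ensures that this symbol exists. For $z$ we obtain the multiset $\{z_{k+2-m},\dots,z_{k+1}\}$. For $z'$ we obtain the same list with a different last entry. The multisets therefore differ. ∎

**Proof of Lemma 5.** We use induction on $m$, the case $m=0$ being trivial. Choose affine coordinates on each simplex. Since $|A_q|\ge2$, every edge probability is a nonconstant affine function of the coordinates of its state. Write a linear relation as
$$\sum_{|v|=m-1}p_q(v)B_v=0,\qquad B_v=\sum_ac_{va}\,\theta_{q\cdot v}(a),$$
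where $q\cdot v$ is the state reached by $v$.

The degree-$m$ part of $p_q(v)B_v$ is the product of the linear parts of its $m$ factors. If nonzero, it is homogeneous in the coordinates of each state, with degree equal to the number of visits to that state along $v$, endpoints included.

By Lemma 4, different $v$ have different multidegrees, so each such product vanishes. The linear parts of the edge probabilities are nonzero, so each $B_v$ is constant. That is, $c_{va}=c_v$ does not depend on $a$. The relation becomes $\sum_vc_vp_q(v)=0$, and the induction hypothesis gives $c_v=0$. ∎

## D Proofs of Propositions 5 and 6

**Proof of Proposition 5(a).** We have $\mu\le1/2$, and each ratio $\theta_q(a)/\theta^0_q(a)$ lies in $[e^{-\beta},e^\beta]$. Also $\theta^0_q(a)\le1-\mu\le e^{-2\beta}$. Hence
$$\mu^2\le\mu/2\le\theta_q(a)\le\sqrt{\theta^0_q(a)},$$
which gives $\tau\ge\mu/2$.

Put $m=\rho+2$, and let $p^0$ denote probabilities under $\theta^0$. Each word $w$ in (7) has $p^0_q(w\diamond)\ge\mu^m$, so there are at most $\mu^{-m}$ per state. If the ratio (7) is at least $1/e$, then
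$$p^0_q(w'\diamond)\ge p_q(w'\diamond)^2\ge e^{-2}\mu^{4m}.$$
So only a fixed set of at most $8|Q|\mu^{-5m}$ triples $(q,w,w')$ can affect $\gamma_\rho$.

For one triple, the logarithm of (7) is $\Lambda=\sum c_{q',a}\log\theta_{q'}(a)$. The integer vector $c$ is nonzero because $|w|<\ell$. Pick an edge with $c_{q',a}\ne0$, condition on all other perturbations, and put $c_\bullet=\sum_bc_{q',b}$. As a function of $\xi_{q',a}\in[0,\beta]$,
$$\Lambda'=c_{q',a}-c_\bullet\,\theta_{q'}(a),\qquad\Lambda''=-c_\bullet\,\theta_{q'}(a)\big(1-\theta_{q'}(a)\big).$$

Let $0<t\le1$. We claim that $\{|\Lambda|<t\}$ has measure at most $12\sqrt{t/\mu}$.

- If $c_\bullet=0$, then $\Lambda$ is affine with slope at least 1 in absolute value, and the measure is at most $2t$.
- Otherwise $\Lambda''$ has constant sign and $|\Lambda''|\ge\mu/4$. The set $\{|\Lambda'|\le v\}$ has measure at most $8v/\mu$. On each of the at most two remaining intervals, $\{|\Lambda|<t\}$ has measure at most $2t/v$. Take $v=\sqrt{t\mu/2}$.

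A union bound now gives $\Pr[\gamma_\rho<t]\le96|Q|\mu^{-5\rho-11}\sqrt t/\beta$. Setting the right side equal to $\zeta$ proves the claim. ∎

**Proof of Proposition 5(b).** The $|\mathcal Y|^\rho$ sentences of length $\rho$ have probabilities in $[\mu^{\rho+1},1]$. So two of them have probabilities $p_1,p_2$ with
$$t:=|\log(p_1/p_2)|\le\frac{(\rho+1)\log(1/\mu)}{|\mathcal Y|^\rho-1}.$$
The map $F$ exchanging these two sentences has look-ahead $\rho$.

Take $X=Y$, $p'=p$, $r=\rho$ and $s=\lambda=0$. Use the encoders from the proof of Theorem 1(b), with the identity decoder. Since $F$ is a bijection, they are admissible, $\mathcal L=\varepsilon_d=0$, and both codes have entropy $H(p)$. So we may take $\Delta=\delta=J$. Bounding KL by $\chi^2$ gives
$$J\le\frac{(p_1-p_2)^2}{p_1+p_2}=(p_1+p_2)\tanh^2(t/2)\le(p_1+p_2)\,t^2/4 .$$
The error is $p_1+p_2$, so the constant must be at least $4/t^2$. ∎

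**Proof of Proposition 6.** Relabel so that $X=Y$. Identity encoders are feasible and have zero loss.

If two tokens are interchangeable, identify them in both encoders. The loss is still zero and the entropy is at most $H(p)$. This gives a non-invertible minimizer, so (i) is necessary. If a nontrivial permutation preserves $p$, use it as $f_X$ with $f_Y=\mathrm{id}$. This gives a minimizer with positive error, so (ii) is necessary.

Conversely, assume (i) and (ii). A non-injective encoder factors through the identification of two tokens, so by (i) it has positive loss. Both encoders of a minimizer are therefore injective, and $H(C)=H(C')=H(p)$. The constraint then forces $J=0$. Since every token occurs, the two token maps have the same range, and $f_Y^{-1}\circ f_X$ is a permutation preserving $p$. By (ii) it is the identity. ∎
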